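# The price of time scaling: minimax rates for continuous time nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time scaling gives optimization dynamics arbitrarily fast rates. We determine which rates remain possible when the driving force is limited. In an infinite-dimensional Hilbert space we consider all causal dynamics that observe a convex objective, and its Moreau envelopes of bounded parameter, near their trajectory. Under a normalized budget $B$ on the $L^p$ norm of the $k$-th derivative of the trajectory, $k\ge2$, the minimax error is the better of the classical bounds for the subgradient method and the accelerated proximal point method after $B^{2/(2k-3)}$ iterations. This holds up to constants for $1\le p\le 2$, and up to a power of the logarithm for $p>2$. In particular, for a constant Moreau parameter and a uniform bound on $\int\|\ddot x\|^2dt$, the best worst-case rate is $t^{-6}$. The inertial system of Boţ and Karapetyants attains it. With polynomial parameter functions and supercritical viscous damping, the same system reaches only $t^{-3}$ if its Hessian-driven damping is removed.

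## 1 Introduction

Let $H$ be an infinite-dimensional real Hilbert space. Let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and assume that it attains its minimal value $\Phi^*$. In order to minimize $\Phi$, Boţ and Karapetyants [6] studied the system

$$
\ddot x(t)+\frac\alpha t\dot x(t)+\beta(t)\frac{d}{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))=0,\qquad t\ge t_0>0, \tag{1}
$$

where $\Phi_\lambda$ is the Moreau envelope. Under suitable conditions on the parameters they proved, for $\xi(t)=\operatorname{prox}_{\lambda(t)\Phi}(x(t))$, that

$$
\Phi(\xi(t))-\Phi^*=o\Big(\frac1{t^2b(t)}\Big)\quad\text{and}\quad\|\dot x(t)\|=o\Big(\frac1t\Big).
$$

Any power $b(t)=t^n$ can be used once $\alpha>n+3$. Thus every polynomial rate is available, and the velocity shows no cost for it. Our aim is to locate this cost, to quantify it for all causal dynamics, and to decide which instances of (1) are optimal.

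### 1.1 Historical remarks

Inertial dynamics in optimization go back to Polyak [17]. Su, Boyd and Candès [19] identified the damping $3/t$ as the continuous counterpart of Nesterov's method [15]. Attouch, Peypouquet and Redont [4] added Hessian-driven damping. It improves the integrability of the gradient, but leaves the proved order $t^{-2}$ for the function values unchanged.

In discrete time, methods are judged against the lower bounds of oracle complexity, which originate with Nemirovski and Yudin [14]. Suppose that a minimizer lies within distance $R$ of the starting point. Then $N$ subgradient steps on a $G$-Lipschitz function give the error $O(GR/\sqrt N)$. With $N$ accelerated proximal steps of parameter $\Lambda$, the error is $O(R^2/(\Lambda N^2))$ [8].

### 1.2 Time scaling

A trajectory can be traversed at any speed, as was emphasized by Wibisono, Wilson and Jordan [22]. This was developed into a design principle in [2, 3]. A rate in continuous time can therefore be optimal only relative to some normalization.

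Muehlebach and Jordan [12] obtained lower bounds for smooth autonomous systems of finite order near a nondegenerate minimizer, by normalizing their linearization. Ushiyama, Sato and Matsuo [20, 21] defined essential rates through the stability of explicit discretizations. Both approaches normalize the vector field of a given equation. We constrain only the trajectory, and we allow it to be generated by any causal rule.

### 1.3 Nonsmooth optimization

For $\lambda>0$ let $\Phi_\lambda(x)=\min_y\{\Phi(y)+\frac1{2\lambda}\|x-y\|^2\}$, and put $\Phi_0=\Phi$. We use the following standard facts [5]. The function $\Phi_\lambda$ is convex and has the same minimizers and minimal value as $\Phi$. Its gradient is $1/\lambda$-Lipschitz in $x$ and locally Lipschitz in $(\lambda,x)$. For $g=\nabla\Phi_\lambda(x)$ and $\xi=\operatorname{prox}_{\lambda\Phi}(x)$,

$$
\xi=x-\lambda g,\qquad g\in\partial\Phi(\xi),\qquad \Phi_\lambda(x)=\Phi(\xi)+\frac\lambda2\|g\|^2,\qquad \partial_\lambda\Phi_\lambda(x)=-\frac12\|g\|^2. \tag{2}
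$$

Conversely, every convex function with $1/\lambda$-Lipschitz gradient is the envelope of parameter $\lambda$ of a proper, convex and lower semicontinuous function [5, Chapter 18].

Inertial dynamics on Moreau envelopes were studied by Attouch and Cabot [1], and with time scaling in [6]. Recently Le and Simonetto [10] obtained arbitrarily fast rates for a high-resolution variant.

### 1.4 Our contribution

Our results concern the worst case over objectives with a minimizer within distance $R$ of the starting point.

- We prove a lower bound for all causal dynamics, including randomized ones, in terms of any derivative of order $k\ge2$ of the trajectory (Section 2).
- We bound the acceleration of (1). For polynomial parameters with $\beta\asymp\sqrt{b\lambda}$ and $b/\lambda\gtrsim t^4$, and for large enough $\alpha$ and $t_0$, the system is minimax optimal up to a constant for its mean-square acceleration, at all horizons simultaneously (Sections 3 and 4.1).
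- For constant $\lambda$ and the polynomial family (9), we determine exactly when $\int\|\ddot x\|^2dt$ is bounded uniformly in $\Phi$. Within this family, Hessian-driven damping improves the best rate from $t^{-3}$ to $t^{-6}$ (Section 4.2).
- We match the lower bound for every $k\ge2$, up to constants for $p\le2$ and up to logarithms for $p>2$ (Section 5).

### 1.5 Causal dynamics and their effort

Fix $R>0$, $G\in(0,+\infty]$ and $\Lambda\ge0$, with $(G,\Lambda)\ne(+\infty,0)$. Let $\mathcal F$ be the class of objectives as above that are $G$-Lipschitz and have a minimizer of norm at most $R$. For $G=+\infty$ there is no Lipschitz condition. We use the convention $1/0=+\infty$.

**Definition.** A *causal dynamic* on $[0,T]$ assigns to each $\Phi\in\mathcal F$ a continuous curve $x_\Phi:[0,T]\to H$ with $x_\Phi(0)=0$, and an output $\xi_\Phi\in H$, subject to the following condition. Suppose that $\Phi,\Psi\in\mathcal F$ satisfy $\Phi_\lambda=\Psi_\lambda$ for all $\lambda\in[0,\Lambda]$ on an open set containing $x_\Phi([0,t])$. Then $x_\Psi=x_\Phi$ on $[0,t]$, and if $t=T$, also $\xi_\Psi=\xi_\Phi$.

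The definition permits memory, feedback, restarts and the use of higher derivatives of the objective. It places no limit on the number of evaluations or on the amount of computation.

For an integer $k\ge2$ and $1\le p\le\infty$, the *effort* of a curve is

$$
\mathcal E_{k,p}(x)=\frac{T^k}{R}\Big(\frac1T\int_0^T\|x^{(k)}(t)\|^pdt\Big)^{1/p},
$$

with the essential supremum in place of the $p$-mean if $p=\infty$. We set $\mathcal E_{k,p}(x)=+\infty$ unless $x\in W^{k,p}(0,T;H)$ and $x(0)=\dots=x^{(k-1)}(0)=0$. For $k=2$, the cases $p=1,2,\infty$ correspond to budgets on fuel, control energy and force.

The effort is nondecreasing in $p$ and invariant under linear changes of time. Hence the minimax error

$$
\operatorname{Err}_{k,p}(B)=\inf\ \sup_{\Phi\in\mathcal F}\big(\Phi(\xi_\Phi)-\Phi^*\big)
$$

does not depend on $T$. Here the infimum is over all causal dynamics with $\mathcal E_{k,p}(x_\Phi)\le B$ for every $\Phi\in\mathcal F$.

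**Theorem 1.** *Let $k\ge2$, $1\le p\le\infty$, $B\ge1$ and $N=B^{2/(2k-3)}$. Then*

$$
c\min\Big\{\frac{GR}{\sqrt N},\frac{R^2}{\Lambda N^2}\Big\}\le\operatorname{Err}_{k,p}(B)\le C\min\Big\{\frac{GR}{\sqrt N},\frac{R^2(1+\log N)^q}{\Lambda N^2}\Big\}.
$$

*The constants $c,C>0$ depend only on $k$. For $p\le2$ one can take $q=0$, and for $p>2$ the exponent $q$ depends only on $k$.*

For example, suppose that the root mean square of $\|\ddot x\|$ is limited by $M$, and that $MT^2\ge R$. Then the minimax error has the exact order

$$
\min\Big\{\frac{GR^2}{MT^2},\ \frac{R^6}{\Lambda M^4T^8}\Big\}.
$$

Under the pointwise constraint $\|\ddot x\|\le M$ the same is true, up to a logarithmic factor in the second term. We do not know whether this factor is necessary.

## 2 A lower bound for all causal dynamics

We use Nemirovski's maximum of shifted linear forms [13], with shifts on the same scale as in the ball oracle lower bound of [7]. The locality of smoothing is used as in [9], and random directions as in [23]. The additional ingredient is kinematic. To uncover the next affine piece, the trajectory has to move, almost from rest, in a direction that it could not anticipate.

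**Theorem 2.** *Let $k\ge2$, $B\ge1$ and $N=B^{2/(2k-3)}$. There is a finitely supported probability distribution on $\mathcal F$ such that every causal dynamic with $\sup_\Phi\mathcal E_{k,1}(x_\Phi)\le B$ satisfies*

$$
\Phi(\xi_\Phi)-\Phi^*\ge c\min\Big\{\frac{GR}{\sqrt N},\frac{R^2}{\Lambda N^2}\Big\}
$$

*with probability at least $1/4$. The constant $c>0$ depends only on $k$.*

*Proof.* We may take $T=1$. Every trajectory then satisfies

$$
\int_0^1\|x^{(k)}\|dt\le BR,\qquad \|x^{(r)}(t)\|\le BR\quad(0\le r<k). \tag{3}
$$

Let $J$ be the smallest integer with $J^{k-3/2}>2^{k+4}B$, so that $2\le J\le CN$. Put

$$
\rho=\frac R{\sqrt J},\qquad\delta=\frac{\rho}{2J},\qquad\eta=\frac\delta{24},\qquad\gamma=\min\Big\{G,\frac\delta{8\Lambda}\Big\}.
$$

*Step 1: the objectives.* Set $Z=2BR/\eta$ and $d=\lceil4J(Z+k+1)Z^2\rceil$. Divide an orthonormal family of $Jd$ vectors into $J$ blocks of size $d$. Independently for each $j$, let $a_j$ be a uniformly chosen vector of the $j$-th block, multiplied by an independent uniform sign. Define

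$$
\Phi^j(x)=\gamma\max\Big\{-\rho,\ \max_{1\le i\le j}\big(\langle a_i,x\rangle-i\delta\big)\Big\},\qquad1\le j\le J.
$$

This function is $\gamma$-Lipschitz and attains its minimum $-\gamma\rho$ at $-\rho\sum_{i\le j}a_i$. Hence $\Phi^j\in\mathcal F$. The required distribution is that of $\Phi^J$.

Let $x_j$ and $\xi_j$ be the trajectory and the output for $\Phi^j$. Let $t_j$ be the first time at which $\langle a_j,x_j(t)\rangle=-\delta/4$, with $t_j=1$ if there is no such time. These objects depend only on $a_1,\dots,a_j$, and so does the set

$$
K_j=x_j([0,1])\cup\{\dot x_j(t_j),\dots,x_j^{(k-1)}(t_j)\}.
$$

By (3), $K_j$ has an $\eta/2$-net of at most $Z+k+1$ points, each of norm at most $BR$. By Bessel's inequality, each of these points has at most $Z^2$ coordinates of modulus greater than $\eta/2$. Therefore, for each $j<J$, the condition

$$
|\langle a_{j+1},u\rangle|\le\eta\quad\text{for all }u\in K_j \tag{4}
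$$

fails with probability at most $1/(4J)$. Because of the random sign, $\langle a_J,\xi_{J-1}\rangle\ge0$ with probability at least $1/2$. With probability at least $1/4$, this inequality and all the conditions (4) hold together. We work on that event.

*Step 2: the pieces are uncovered in order.* Let $j<J$, and let $y$ be within distance $\delta/4$ of $x_j([0,t_j])$. Then $\langle a_j,y\rangle\ge-\delta/2$ and $\langle a_{j+1},y\rangle\le\delta/2$. The $(j+1)$-st affine piece is thus at most the $j$-th at $y$, and $\Phi^{j+1}(y)=\Phi^j(y)$.

For a $\gamma$-Lipschitz function and $\lambda\le\Lambda$, the minimum defining the envelope at $x$ is attained within distance $\Lambda\gamma\le\delta/8$ of $x$. So all these envelopes of $\Phi^j$ and $\Phi^{j+1}$ agree on the open $\delta/8$-neighbourhood of $x_j([0,t_j])$. Causality gives

$$
x_{j+1}=x_j\ \text{ on }[0,t_j],\qquad\text{and}\qquad \xi_{j+1}=\xi_j\ \text{ if }t_j=1. \tag{5}
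$$

Since $\eta<\delta/4$, (4) and (5) imply $t_{j+1}\ge t_j$. Consequently $x:=x_J$ agrees with $x_j$ on $[0,t_j]$ for every $j$.

*Step 3: each piece costs effort.* Suppose that $t_{J-1}<1$. Put $t_0=0$ and $\tau_j=t_j-t_{j-1}$. For $1\le j<J$, the function $\langle a_j,x(\cdot)\rangle$ equals $-\delta/4$ at $t_j$. At $t_{j-1}$, its derivatives of orders $0,\dots,k-1$ have modulus at most $\eta$, by (4) or by the initial conditions. Taylor's formula yields

$$
\frac\delta4\le3\eta+\tau_j^{k-1}\int_{t_{j-1}}^{t_j}\|x^{(k)}\|dt .
$$

Since $\sum_j\tau_j\le1$, Jensen's inequality gives

$$
BR\ge\frac\delta8\sum_{j=1}^{J-1}\tau_j^{1-k}\ge\frac\delta8(J-1)^k\ge2^{-k-4}RJ^{k-3/2}.
$$

This contradicts the choice of $J$. Hence $t_{J-1}=1$, and $\xi_J=\xi_{J-1}$ by (5). It follows that

$$
\Phi^J(\xi_J)-\min\Phi^J\ge\gamma(\rho-J\delta)=\min\Big\{\frac{GR}{2\sqrt J},\frac{R^2}{32\Lambda J^2}\Big\}.\qquad\blacksquare
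$$

**Remark 1.** The distribution does not depend on the dynamic. The bound therefore also holds for the worst-case expected error of a randomized dynamic that always respects the budget. The proof uses only $Jd=O(N^{3k+2})$ dimensions.

## 3 Energy functions and the acceleration of the system

We return to (1), with $x(t_0)=\dot x(t_0)=0$. We assume that $b,\lambda>0$ are of class $C^1$ and that $\beta\ge0$ is of class $C^2$. Write

$$
g(t)=\nabla\Phi_{\lambda(t)}(x(t)),\qquad\Delta(t)=\Phi_{\lambda(t)}(x(t))-\Phi^*,\qquad w=b-\dot\beta-\frac\beta t .
$$

With $u=\dot x+\beta g$, the system becomes

$$
\dot x=u-\beta g,\qquad\dot u=-\frac\alpha t(u-\beta g)-(b-\dot\beta)g. \tag{6}
$$

By the Cauchy–Lipschitz theorem it has a unique global solution. The functions $g$ and $\dot x$ are locally Lipschitz, and (1) holds almost everywhere. Uniqueness also shows that (1) on $[t_0,S]$, with output $\xi(S)$, is a causal dynamic after a shift of time, provided that $\lambda\le\Lambda$ on this interval.

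In Sections 3 and 4, constants may depend on the parameters of the system, but not on $\Phi$, $R$ or time.

**Theorem 3.** *Suppose that $\alpha>1$, and that for some $\varepsilon\in(0,\alpha-1)$ and $K>0$ the following hold on $[t_0,+\infty)$:*

$$
\begin{gathered}
w\ge\varepsilon b,\qquad(\alpha-3)w-t\dot w\ge2\varepsilon b,\\
t\dot b\le Kb,\qquad0\le t\dot\lambda\le K\lambda,\qquad\beta\le Ktb.
\end{gathered} \tag{7}
$$

*If $\Phi$ has a minimizer $z$ with $\|z\|\le R$, then*

$$
\Phi(\xi(t))-\Phi^*\le\frac{CR^2}{t^2b(t)},\qquad\|\dot x(t)\|\le\frac{CR}t,\qquad\int_{t_0}^{+\infty}\omega(t)\|\ddot x(t)\|^2dt\le CR^2,
$$

*where*

$$
\omega=\min\Big\{t^3,\ \frac{t^2\lambda}\beta,\ \frac{t^2\beta+t\lambda}b\Big\}.
$$

*Proof.* We start from the energy of [6]. Let $a=\alpha-1-\varepsilon$ and $V=a(x-z)+t\dot x+t\beta g$, and put

$$
E=(t^2w+\varepsilon t\beta)\Delta+\frac12\|V\|^2+\frac{a\varepsilon}2\|x-z\|^2 .
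$$

Equation (1) gives $\dot V=-\varepsilon\dot x-twg$. We also have $\dot\Delta\le\langle g,\dot x\rangle$ by (2), $\langle g,x-z\rangle\ge\Delta$ by convexity, and $(t\beta)'=t(b-w)$. The mixed terms in $\dot E$ cancel, and we obtain

$$
\dot E\le-t\big((\alpha-3)w-t\dot w-\varepsilon b\big)\Delta-\varepsilon t\|\dot x\|^2-t^2\beta w\|g\|^2 .
$$

Since $\Delta(t_0)\le R^2/(2\lambda(t_0))$ and $\|g(t_0)\|\le R/\lambda(t_0)$, we have $E(t_0)\le CR^2$. By (2) and (7), this proves the first assertion. Integrating, and using $\lambda\|g\|^2\le2\Delta$, we also get

$$
\int_{t_0}^{+\infty}\Big(tb\Delta+t\|\dot x\|^2+(t^2\beta+t\lambda)b\|g\|^2\Big)dt\le CR^2. \tag{8}
$$

Next we estimate $\dot g$. Monotonicity of $\partial\Phi$ gives $\langle\dot g,\dot\xi\rangle\ge0$ almost everywhere. As $\dot\xi=\dot x-\lambda\dot g-\dot\lambda g$, it follows that

$$
\langle\dot g,\dot x\rangle\ge\frac\lambda2\|\dot g\|^2-\frac{\dot\lambda^2}{2\lambda}\|g\|^2\ge\frac\lambda2\|\dot g\|^2-\frac{K^2}{t^2}\Delta .
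$$

For $W=\frac{t^2}2\|\dot x\|^2+t^2b\Delta$, equation (1) and (7) now give

$$
\dot W\le-t^2\beta\langle\dot g,\dot x\rangle+(K+2)tb\Delta\le-\frac12t^2\beta\lambda\|\dot g\|^2+(K^3+K+2)tb\Delta .
$$

By (8), we conclude that $W\le CR^2$, which is the second assertion, and that $\int_{t_0}^{+\infty}t^2\beta\lambda\|\dot g\|^2dt\le CR^2$. Finally, (1) implies

$$
\omega\|\ddot x\|^2\le3\Big(\alpha^2t\|\dot x\|^2+t^2\beta\lambda\|\dot g\|^2+(t^2\beta+t\lambda)b\|g\|^2\Big),
$$

and the third assertion follows. $\blacksquare$

**Remark 2.** The length of the trajectory up to time $t$ is $O(R\log t)$. Thus, already for constant $\lambda$, the error decays exponentially in the length budget. This is why Theorem 1 begins at $k=2$.

## 4 Polynomial parameter functions

In this section $G=+\infty$ and

$$
\begin{gathered}
b(t)=b_0t^n,\qquad\beta(t)=\beta_0t^m,\qquad\lambda(t)=\lambda_0t^l,\\
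b_0,\lambda_0>0,\qquad\beta_0,n,l\ge0,\qquad0\le m<n+1,\qquad\alpha>n+3.
\end{gathered} \tag{9}
$$

Since $w/b\to1$ and $t\dot w/b\to n$, condition (7) holds if $t_0$ is large enough. We fix such a $t_0$.

### 4.1 Optimal choices

For $\beta_0>0$, the polynomial setting of [6] requires $2m\le n+l$. Equality in this condition balances the last two entries of $\omega$, and leads to optimal systems.

**Corollary 4.** *Suppose that $\beta_0>0$, $2m=n+l$ and $n\ge l+4$. For $S\ge2t_0$, consider (1) on $[t_0,S]$, with $\Lambda=\lambda(S)$. Its effort $\mathcal E_{2,2}$ is at most $B=CS^{(n-l+2)/4}$, and its worst-case error is at most $C'\operatorname{Err}_{2,2}(B)$. The constants do not depend on $S$.*

*Proof.* We have $\omega(t)\ge ct^{2-(n-l)/2}$, and this exponent is nonpositive. By Theorem 3,

$$
\int_{t_0}^S\|\ddot x\|^2dt\le CR^2S^{(n-l)/2-2}.
$$

This gives the bound on the effort, where we enlarge $C$ so that $B\ge1$. For $N=B^2$, the quantity $\Lambda N^2$ is a constant multiple of $S^{n+2}$. The upper bound of Theorem 3 therefore matches the lower bound of Theorem 2. $\blacksquare$

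As an example, (7) holds with $\varepsilon=1/3$ for

$$
\ddot x+\frac{10}t\dot x+t^2\frac d{dt}\nabla\Phi_1(x)+t^4\nabla\Phi_1(x)=0,\qquad t\ge2.
$$

This system satisfies $\int_2^{+\infty}\|\ddot x\|^2dt\le CR^2$, and its error is at most $CR^2t^{-6}$. On the other hand, let a causal dynamic satisfy $\int_0^T\|\ddot x_\Phi\|^2dt\le A$ for all $\Phi\in\mathcal F$, where $AT^3\ge R^2$. By Theorem 2, its worst-case error is at least $cR^6/(\Lambda A^2T^6)$.

### 4.2 The role of Hessian-driven damping

The exponent $m$ does not appear in the convergence rates of [6]. Under a budget on the control energy, it determines how much time scaling is affordable.

**Theorem 5.** *Assume (9) with $l=0$. The worst-case error of (1) has the exact order $t^{-n-2}$ as $t\to+\infty$. Moreover,*

$$
\sup_{\Phi\in\mathcal F}\int_{t_0}^{+\infty}\|\ddot x\|^2dt<+\infty \tag{10}
$$

*holds if and only if one of the following is true:*

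1. *$\beta_0=0$ and $n\le1$;*
2. *$\beta_0>0$, $m\le2$ and $n\le m+2$.*

*Thus, under (10), the best rate in this family is $t^{-3}$ without Hessian-driven damping and $t^{-6}$ with it. The latter is attained only for $(m,n)=(2,4)$.*

*Proof.* In both listed cases $\inf\omega>0$, so Theorem 3 gives (10). It also gives the upper bound on the error. For the converse statements we let the trajectory hit an oblique wall at a late time $S$.

*Step 1: the objective.* Replacing $\Phi$ by $s^2\Phi(\cdot/s)$ multiplies the trajectory by $s$, so we may take $R=2$. We work in a plane, extend functions to $H$ by orthogonal projection, and translate the starting point to $(-1,0)$. Put

$$
\varphi(x)=\frac32x_2^2+\frac13[\sqrt2x_1+x_2]_+^2,\qquad f(x)=\frac{\varphi(x)}{4\lambda}-\sigma x_1,\qquad\sigma>0.
$$

In the half-plane $\sqrt2x_1+x_2>0$, the Hessian of $\varphi$ has the eigenvalues $1$ and $4$, with eigenvectors $u_1=\frac13(2\sqrt2,-1)$ and $u_2=\frac13(1,2\sqrt2)$. In the opposite half-plane its eigenvalues are $0$ and $3$. Hence $f=\Phi_\lambda$ for some $\Phi$. The minimizer of $f$ is $O(\sigma)$, so it lies within distance $2$ of the starting point for small $\sigma$.

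Until it reaches the origin, the trajectory is $x(t)=(-1+\sigma P(t),0)$, where

$$
P(t_0)=0,\qquad\dot P(t)=t^{-\alpha}\int_{t_0}^ts^\alpha b(s)\,ds.
$$

For large $S$, choose $\sigma=1/P(S)\asymp S^{-n-2}$. The origin is then reached at time $S$, with velocity $ve_1$, where $e_1=(1,0)$ and $v\sim(n+2)/S$. We have $x_1(S/2)\to-1+2^{-n-2}$ and $\min f\le0$. By (2), the error at time $S/2$ is at least $\sigma/2$ for large $S$. This proves the first assertion.

*Step 2: rescaling the collision.* Let $h=h(S)>0$ be bounded. Set $t=S+h\tau$ and $y(\tau)=x(t)/(vh)$. Since $\nabla\varphi$ is positively homogeneous, $y$ satisfies $y(0)=0$, $y'(0)=e_1$ and

$$
y''+\frac{\alpha h}ty'+\frac{h\beta(t)}{4\lambda}\big(\nabla\varphi(y)\big)'+\frac{h^2b(t)}{4\lambda}\nabla\varphi(y)=\frac{h\sigma b(t)}ve_1. \tag{11}
$$

Over corresponding intervals,

$$
\int\|\ddot x\|^2dt=\frac{v^2}h\int\|y''\|^2d\tau. \tag{12}
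$$

On bounded intervals of $\tau$, the viscous coefficient and the right-hand side of (11) are $O(h/S)$. For both choices of $h$ below, the other two coefficients converge in $C^1$ to constants as $S\to+\infty$. Writing (11) in the first order form (6) and applying Grönwall's lemma, we see that $(y,y')$ converges locally uniformly to the solution of the limit equation and its derivative.

*Step 3: the case $\beta_0>0$ and $2m\ge n$.* Take $h=4\lambda/\beta(S)$. The limit equation is $y''+(\nabla\varphi(y))'+\kappa\nabla\varphi(y)=0$ for some $\kappa\ge0$. Its solution satisfies $y'(\tau)=e_1-\tau\nabla\varphi(e_1)+o(\tau)$, so its velocity is not constant on $[0,1]$. By the Cauchy–Schwarz inequality, the solution of (11) has $\int_0^1\|y''\|^2d\tau\ge c$ for large $S$. Then (12) gives $\int\|\ddot x\|^2dt\ge cS^{m-2}$. Hence (10) forces $m\le2$, and then $n\le2m\le m+2$.

*Step 4: the case $\beta_0=0$ or $2m<n$.* Take $h=(4\lambda/b(S))^{1/2}$, so that $h\beta(S)\to0$. The limit equation is $y''+\nabla\varphi(y)=0$. On $[0,\pi]$ its solution is

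$$
y(\tau)=\frac{2\sqrt2}3\sin\tau\;u_1+\frac16\sin2\tau\;u_2,
$$

because this curve satisfies $\sqrt2y_1+y_2=\frac{\sqrt2}3\sin\tau\,(2+\cos\tau)\ge0$ there. It returns to the origin with $y'(\pi)=\frac19(-7,4\sqrt2)$. For $\tau>\pi$ the solution is

$$
y(\tau)=\Big(-\frac79(\tau-\pi),\ \frac{4\sqrt2}{9\sqrt3}\sin\big(\sqrt3(\tau-\pi)\big)\Big),
$$

which stays in the half-plane $\sqrt2y_1+y_2<0$. The collision has excited an oscillation of the second coordinate. We show that it persists for the solution of (11).

As long as $\sqrt2y_1+y_2<0$, the equations decouple:

$$
\frac{d}{dt}(t^\alpha\dot x_1)=\sigma t^\alpha b,\qquad y_2''+\Gamma y_2'+\Omega^2y_2=0,
$$

where $\Gamma=h\big(\frac\alpha t+\frac{3\beta(t)}{4\lambda}\big)$ and $\Omega^2=3b(t)/b(S)$. The quantity $Q=y_2^2+(y_2')^2/\Omega^2$ then satisfies

$$
-(2\Gamma+nh/t)\,Q\le Q'\le0. \tag{13}
$$

At $\tau_1=\pi+2$ we have $y_1\to-14/9$, $y_1'\to-7/9$ and $Q\to32/243<1/4$. Recall that $v\asymp1/S$, and that $\sigma b=O(S^{-2})$ on $[S,2S]$. The first equation therefore keeps $\dot x_1$ negative for a further time $c_0S$, with $c_0\in(0,1/2)$ independent of $S$. During this time $y_1\le-1$ and $|y_2|\le1/2$, so the trajectory does not meet the wall again.

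Let $T_1=\min\{c_0S,1/\beta(S)\}$ and $I=[\tau_1,\tau_1+T_1/h]$. The length of $I$ tends to infinity, and $\int_I(2\Gamma+nh/t)\,d\tau\le C$. By (13), $Q\ge c$ on $I$. Moreover $\Omega^2\ge3$, and $\Gamma\to0$ uniformly on $I$.

On each unit subinterval of $I$, the equation and the elementary interpolation inequality give

$$
\|y_2\|_{L^2}\le\|y_2''\|_{L^2}+o(1)\|y_2'\|_{L^2},\qquad\|y_2'\|_{L^2}\le C\big(\|y_2\|_{L^2}+\|y_2''\|_{L^2}\big).
$$

Together with $Q\ge c$, these imply $\|y_2''\|_{L^2}\ge c$ on each such subinterval. Summing and using (12), we obtain

$$
\int\|\ddot x\|^2dt\ge c\,\frac{v^2T_1}{h^2}\ge c\,S^{n-2}\min\{S,1/\beta(S)\}.
$$

Hence (10) forces $n\le1$ if $\beta_0=0$, and $n\le m+2$ if $\beta_0>0$. In the latter case $2m<n\le m+2$ also gives $m<2$. $\blacksquare$

## 5 Matching dynamics for all orders of derivatives

In this section constants depend only on $k$.

A *leg* of duration $\tau$ is a curve in $W^{k,p}(0,\tau;H)$ whose derivatives of orders $1,\dots,k-1$ vanish at both ends, and for which the $p$-mean of $\|x^{(k)}\|$ is at most $1$. Finitely many consecutive legs form a leg. For $p=\infty$, so does an infinite sequence of consecutive legs with summable durations. Indeed, the derivatives of order below $k$ are then Lipschitz, and those of positive order vanish at the junctions, hence also at the final time.

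In the constructions below, each piece of the motion and its duration are computed from subgradients or gradients at points already visited. Two objectives that agree as in the definition of causality generate the same pieces, one after another, and hence the same limits of pieces. So all the constructions are causal. If the resulting legs start at $0$ and have duration at most $T$, we extend them by rest to $[0,T]$. Their effort is then at most $T^k/R$.

Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,+\infty)$.

**Lemma 6.** *Suppose that a method generates $y_0,\dots,y_J$, and computes $y_{j+1}$ from information at $y_0,\dots,y_j$. Put $y_{-1}=y_0$ and $d_j=y_{j+1}-2y_j+y_{j-1}$. Suppose that the $p$-mean of $\|d_0\|,\dots,\|d_{J-1}\|$ is at most a number $D>0$ known in advance. Then the method can be executed causally along a leg from $y_0$ to $y_J$ of duration $CJD^{1/k}$.*

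*Proof.* Let $\psi(s)=s\chi(s)$ and

$$
X(s)=y_0+\sum_{j=0}^{J-1}\psi(s-j)\,d_j-J\psi\Big(\frac sJ-1\Big)\sum_{j=0}^{J-1}d_j .
$$

For integers $0\le i\le J$ we have $X(i)=y_0+\sum_{j<i}(i-j)d_j=y_i$. Also $X=y_0$ for $s\le0$ and $X=y_J$ for $s\ge2J$. On $[j,j+1]$, with $j<J$, the curve uses only $d_0,\dots,d_j$, which are known at time $j$.

Since $k\ge2$, the function $\psi^{(k)}$ is supported in $[0,1]$. Therefore $\|X^{(k)}\|\le C\|d_j\|$ on $[j,j+1]$, and $\|X^{(k)}\|\le CJ^{-1}\sum_j\|d_j\|\le CD$ on $[J,2J]$. The curve $t\mapsto X(t/(CD)^{1/k})$ is the required leg. $\blacksquare$

For accelerated methods, Lemma 9 in the Appendix controls the second differences only in the mean. To obtain a pointwise bound on $x^{(k)}$ we use another construction. As in [8, 11], we run an accelerated method on a Moreau envelope. Here the proximal points are found recursively, and they are reached exactly in finite time.

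**Lemma 7.** *Let $p=\infty$, $\theta=1/k$ and $\nu=1-3\theta/2$. For every $\mu>0$ and $\kappa\ge1$ there is a causal rule with the following property. If $f$ is $\mu$-strongly convex and $\nabla f$ is $\kappa\mu$-Lipschitz, the rule produces a leg from any given point $y_0$ to the minimizer $z$ of $f$. Its duration is at most $\mathcal T(\kappa)\|y_0-z\|^\theta$, where*

$$
1\le\mathcal T(\kappa)\le C\kappa^{\nu/2}(1+\log\kappa)^C.
$$

*Proof.* Two points $u,u'$ are joined by the leg $u+\chi(t/\tau)(u'-u)$, of duration $\tau=C\|u'-u\|^\theta$. We call such a leg a *hop*. Write $L=\kappa\mu$ and $D=\|y_0-z\|$. The rule will not need to know $D$.

For $\kappa\le4$, we hop along the iterates of gradient descent with step $1/L$. These converge to $z$, and the $j$-th hop has length at most $(3/4)^jD$. The total duration is at most $CD^\theta$.

Let $\kappa>4$, and suppose that the rules for $\sqrt\kappa$ have been constructed. Put

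$$
\rho=\frac{\sqrt\kappa-1}L\ge\frac1{2\mu\sqrt\kappa},\qquad J=\lceil18\kappa^{1/4}\rceil .
$$

We generate the points $y_0,\dots,y_J$ of Lemma 9 for the envelope $f_\rho$, as follows. The function $f+\frac1{2\rho}\|\cdot-y_j\|^2$ is $1/\rho$-strongly convex, and its gradient is $\sqrt\kappa/\rho$-Lipschitz. On reaching $y_j$, we apply the rule for $\sqrt\kappa$ to this function. It takes us to $\pi_j=\operatorname{prox}_{\rho f}(y_j)$, which reveals $\nabla f_\rho(y_j)=(y_j-\pi_j)/\rho$. If $j<J$, we then hop to $y_{j+1}$.

By Lemma 9(ii), $\sum_{j<J}\|y_{j+1}-y_j\|^\theta\le CD^\theta J^{1-\theta}$. By Lemma 9(iii) and Hölder's inequality,

$$
\sum_{j=0}^J\|y_j-\pi_j\|^\theta\le(32D^2)^{\theta/2}\Big(\sum_{j=0}^J(j+2)^{-\frac{2\theta}{2-\theta}}\Big)^{1-\theta/2}\le CD^\theta J^\nu .
$$

The passage from $y_0$ to $\pi_J$ thus takes time at most $CD^\theta\big(J^{1-\theta}+J^\nu\mathcal T(\sqrt\kappa)\big)$. By strong convexity, (2) and Lemma 9(i),

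$$
\|\pi_J-z\|^2\le\frac2\mu\big(f_\rho(y_J)-f(z)\big)\le\frac{40D^2}{\mu\rho J^2}\le\frac{D^2}4 .
$$

We repeat the passage from $\pi_J$, and continue indefinitely. The bounds on the durations decrease geometrically, so we obtain a leg ending at $z$, with

$$
\mathcal T(\kappa)=C\big(\kappa^{(1-\theta)/4}+\kappa^{\nu/4}\mathcal T(\sqrt\kappa)\big).
$$

Since $\theta\le1/2$, we have $(1-\theta)/4\le\nu/2$. Hence $U(\kappa)=\kappa^{-\nu/2}\mathcal T(\kappa)$ satisfies $U(\kappa)\le C(1+U(\sqrt\kappa))$. The recursion reaches the range $\kappa\le4$ after at most $\log_2\log_2\kappa$ steps, which gives $U(\kappa)\le C(1+\log\kappa)^C$. $\blacksquare$

**Theorem 8.** *Let $k\ge2$, and let $J\ge4$ be a power of $2$. There are causal dynamics with the following bounds for all $\Phi\in\mathcal F$.*

1. *If $G<+\infty$: effort $\mathcal E_{k,\infty}\le CJ^{k-3/2}$ and error at most $CGR/\sqrt J$.*
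2. *If $\Lambda>0$: effort $\mathcal E_{k,2}\le CJ^{k-3/2}$ and error at most $CR^2/(\Lambda J^2)$.*
3. *If $\Lambda>0$: effort $\mathcal E_{k,\infty}\le CJ^{k-3/2}(\log J)^C$ and error at most $R^2/(2\Lambda J^2)$.*

*Proof.* Let $z$ be a minimizer with $\|z\|\le R$.

*Part 1.* We use a momentum form of the quasi-monotone subgradient method [16]. Let $\sigma=R/(GJ^{3/2})$ and $y_0=v_0=0$. With $g_j$ the element of least norm in $\partial\Phi(y_j)$, define

$$
(j+3)v_{j+1}=jv_j-(j+1)\sigma g_j,\qquad y_{j+1}=y_j+v_{j+1}.
$$

By induction $\|v_j\|\le j\sigma G$, and therefore $\|v_{j+1}-v_j\|\le4\sigma G=4RJ^{-3/2}$. Lemma 6 gives the bound on the effort.

The points $\zeta_j=y_j+\frac j2v_j$ satisfy $\zeta_{j+1}=\zeta_j-\frac{j+1}2\sigma g_j$. Let $A_j=(j+1)(j+2)/2$ and $\Delta_j=\Phi(y_j)-\Phi^*$. By convexity,

$$
\begin{aligned}
A_j\Delta_j-A_{j-1}\Delta_{j-1}&\le(j+1)\langle g_j,\zeta_j-z\rangle\\
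&\le\frac{\|\zeta_j-z\|^2-\|\zeta_{j+1}-z\|^2}\sigma+\frac{\sigma G^2(j+1)^2}4 .
\end{aligned}
$$

Summing over $0\le j\le J$, with $A_{-1}=0$, gives $\Delta_J\le6GR/\sqrt J$. The output is $y_J$.

*Part 2.* We apply the method of Lemma 9 to $\Phi_\Lambda$ in consecutive phases of $1,2,4,\dots,J$ steps. Each phase is restarted from the last point of the preceding one.

By Lemma 9(i), a phase of $r$ steps starts within distance $R$ of $z$, at a point where $\Phi_\Lambda-\Phi^*\le CR^2/(\Lambda r^2)$. By Lemma 9(iv), the quadratic mean of its second differences is at most $CRr^{-3/2}$. Lemma 6 executes it in time $CR^{1/k}r^{1-3/(2k)}$.

These durations have sum at most $CR^{1/k}J^{1-3/(2k)}$, which gives the bound on the effort. The output is the image of the last point under $\operatorname{prox}_{\Lambda\Phi}$. Lemma 9(i) and (2) bound its error.

*Part 3.* We apply Lemma 7, with $y_0=0$ and $\kappa=1+J^2$, to $\Phi_\Lambda+\frac1{2\Lambda J^2}\|\cdot\|^2$. Comparing its minimizer $\pi$ with $z$ gives

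$$
\|\pi\|\le R,\qquad\Phi_\Lambda(\pi)-\Phi^*\le\frac{R^2}{2\Lambda J^2}.
$$

The effort is at most $\mathcal T(\kappa)^k\le CJ^{k-3/2}(\log J)^C$. The output is $\operatorname{prox}_{\Lambda\Phi}(\pi)$. $\blacksquare$

*Proof of Theorem 1.* The lower bound follows from Theorem 2, because $\mathcal E_{k,1}\le\mathcal E_{k,p}$.

For the upper bound, take in each applicable part of Theorem 8 the largest $J$ whose effort bound is at most $B=N^{k-3/2}$. Then $J\ge cN$ in parts 1 and 2, and $J\ge cN(1+\log N)^{-C}$ in part 3. If no such $J$ exists, then $N\le C$. In that case we remain at $0$ and output either $0$ or $\operatorname{prox}_{\Lambda\Phi}(0)$, with error at most $\min\{GR,R^2/(2\Lambda)\}$. $\blacksquare$

**Remark 3.** For $k=2$, Lemma 7 says that a particle with $\|\ddot x\|\le1$ can reach the exact minimizer of a smooth, strongly convex function in time $C\sqrt D\,\kappa^{1/8}(1+\log\kappa)^C$, where $D$ is the initial distance. The exponent $1/8$ is optimal, since a smaller one would contradict Theorem 2 through the reduction in part 3.

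## Appendix

We collect the estimates for Nesterov's method [15] that were used above. Weighted summability of the gradients, as in (iii), is known from [18].

**Lemma 9.** *Let $f$ be convex with $1/\rho$-Lipschitz gradient and a minimizer $z$. Put $\sigma=\rho/2$ and $s_j=(j+2)/2$. Starting from $x_0=z_0=y_0$, define*

$$
y_j=x_j+\frac{z_j-x_j}{s_j},\qquad g_j=\nabla f(y_j),\qquad x_{j+1}=y_j-\sigma g_j,\qquad z_{j+1}=z_j-\sigma s_jg_j.
$$

*With $D=\|y_0-z\|$, $y_{-1}=y_0$ and an absolute constant $C$, the following hold:*

*(i) $\|y_j-z\|\le D$ and $f(y_j)-f(z)\le\dfrac{20D^2}{\rho(j+2)^2}$;*

*(ii) $\|y_{j+1}-y_j\|\le\dfrac{12D}{j+2}$;*

*(iii) $\sum_{j\ge0}(j+2)^2\|\rho g_j\|^2\le32D^2$;*

*(iv) $\sum_{j\ge0}\|y_{j+1}-2y_j+y_{j-1}\|^2\le C\rho\,(f(y_0)-f(z))$.*

*Proof.* Write $\Delta_j=f(x_j)-f(z)$. The descent lemma and convexity give, for every $u\in H$,

$$
f(x_{j+1})\le f(u)+\langle g_j,y_j-u\rangle-\frac34\sigma\|g_j\|^2. \tag{14}
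$$

Combining the cases $u=x_j$ and $u=z$ with the weights $1-1/s_j$ and $1/s_j$, we obtain

$$
\rho s_j^2\Delta_{j+1}+\|z_{j+1}-z\|^2+\frac12\|\sigma s_jg_j\|^2\le\rho(s_j^2-s_j)\Delta_j+\|z_j-z\|^2 .
$$

Since $s_0=1$ and $s_j^2-s_j\le s_{j-1}^2$, these inequalities telescope. This proves (iii), together with $\rho s_j^2\Delta_{j+1}\le D^2$ and $\|z_j-z\|\le D$.

We have $x_{j+1}=x_j+(z_{j+1}-x_j)/s_j$. Hence all $x_j$ and $y_j$ lie in the closed ball of radius $D$ about $z$. Both $\|x_{j+1}-x_j\|$ and $\|y_j-x_j\|$ are at most $2D/s_j$, which gives (ii). By convexity $f(y_j)\le f(x_{j+1})+\sigma\|g_j\|^2$, and with (iii) this completes the proof of (i).

For (iv), put $u_0=0$ and $u_j=x_j-x_{j-1}$. Then

$$
y_j-x_j=\frac{j-1}{j+2}u_j,\qquad u_{j+1}-u_j=-\frac3{j+2}u_j-\sigma g_j .
$$

Inequality (14) with $u=x_j$ yields

$$
\rho\Delta_{j+1}+\|u_{j+1}\|^2+\frac12\|\sigma g_j\|^2\le\rho\Delta_j+\|u_j\|^2 .
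$$

Hence $\|u_j\|^2\le\rho\Delta_0$ and $\sum_j\|\sigma g_j\|^2\le2\rho\Delta_0$, so that $\sum_j\|u_{j+1}-u_j\|^2\le C\rho\Delta_0$. With $g_{-1}=0$, we have

$$
y_{j+1}-2y_j+y_{j-1}=u_{j+2}-u_{j+1}+\sigma(g_{j+1}-2g_j+g_{j-1}),
$$

and (iv) follows. $\blacksquare$

## References

[1] H. Attouch, A. Cabot, Convergence of damped inertial dynamics governed by regularized maximally monotone operators, *J. Differential Equations* 264 (2018).

[2] H. Attouch, Z. Chbani, J. Fadili, H. Riahi, First-order optimization algorithms via inertial systems with Hessian driven damping, *Math. Program.* 193 (2022).

[3] H. Attouch, Z. Chbani, H. Riahi, Fast proximal methods via time scaling of damped inertial dynamics, *SIAM J. Optim.* 29 (2019).

[4] H. Attouch, J. Peypouquet, P. Redont, Fast convex optimization via inertial dynamics with Hessian driven damping, *J. Differential Equations* 261 (2016).

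[5] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] R. I. Boţ, M. A. Karapetyants, A fast continuous time approach with time scaling for nonsmooth convex optimization, arXiv:2203.00711.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, *NeurIPS* (2020).

[8] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2 (1992).

[9] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015).

[10] M. H. Le, A. Simonetto, High-resolution inertial dynamics with time-rescaled gradients for nonsmooth convex optimization, arXiv:2603.25401.

[11] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, *NeurIPS* (2015).

[12] M. Muehlebach, M. I. Jordan, Continuous-time lower bounds for gradient-based algorithms, *ICML* (2020), arXiv:2002.03546.

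[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).

[14] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983).

[16] Y. Nesterov, V. Shikhman, Quasi-monotone subgradient methods for nonsmooth convex minimization, *J. Optim. Theory Appl.* 165 (2015).

[17] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964).

[18] B. Shi, S. S. Du, M. I. Jordan, W. J. Su, Understanding the acceleration phenomenon via high-resolution differential equations, *Math. Program.* 195 (2022).

[19] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17 (2016).

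[20] K. Ushiyama, S. Sato, T. Matsuo, Essential convergence rate of ordinary differential equations appearing in optimization, arXiv:2206.02599.

[21] K. Ushiyama, S. Sato, T. Matsuo, Essential convergence rates of continuous-time models for optimization methods, arXiv:2512.23317.

[22] A. Wibisono, A. C. Wilson, M. I. Jordan, A variational perspective on accelerated methods in optimization, *Proc. Natl. Acad. Sci. USA* 113 (2016).

[23] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS* (2016).
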